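# Sampling Multiway Contingency Tables with Arbitrary One-Dimensional Margins

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We consider $d$-way arrays of nonnegative integers with prescribed one-dimensional margins (plane sums, when $d=3$). For every fixed $d$, we show how to sample such an array to within total variation distance $\epsilon$ of uniform, and how to estimate the number of arrays to within a factor $1\pm\epsilon$. The algorithms are randomized, and their running time is polynomial in the side lengths, the logarithm of the total, and $1/\epsilon$. Nothing is assumed about the size or balance of the margins. This was previously known only for $d=2$. The proof softens the margin constraints by an exact identity, and then uses a discrete form of Prékopa's theorem.

## 1. INTRODUCTION

### 1.1. The Problem

Fix $d\ge2$. A *cell* is an element of $[n_1]\times\dots\times[n_d]$, and a *slice* in direction $i$ is the set of cells with a given $i$th coordinate. Write $n=\max n_i$ and $M=\prod n_i$. For an array $X$, let $AX$ be the vector of its slice sums, and let $e_c$ be the array with a single 1 in cell $c$.

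Suppose that each slice $s$ has a positive integer margin $b_s$, and that the margins total $N$ in every direction. Let $I(b)$ be the set of nonnegative integer arrays with $AX=b$. We want to sample uniformly from $I(b)$ and to estimate $|I(b)|$.

### 1.2. Motivation

When $N$ subjects are classified by $d$ characteristics, the data form an element $X$ of some $I(b)$. The chi-squared statistic for mutual independence detects dependence, but it measures dependence poorly because it grows with the sample size. For two-way tables, Diaconis and Efron [9] proposed reporting the fraction of tables in $I(b)$ whose statistic is smaller than that of $X$. The same fraction makes sense for any $d$, and a uniform sampler estimates it to any additive accuracy.

### 1.3. Results

Dyer, Kannan, and Mount [12] sampled two-way tables by rounding a random point of a polytope. Morris [18] showed that this works for $m\times n$ tables with row sums $\Omega(n^{3/2}m\log m)$ and column sums $\Omega(m^{3/2}n\log n)$. The lattice point theorem of Kannan and Vempala [15] covers multiway tables with polynomially large margins. Other multiway results concern special shapes such as $2\times\dots\times2\times J$ [17], or asymptotic formulas for well-balanced margins [2].

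The two-way problem was recently solved for all margins [19, 20]. Chen and Liu [8] also treat two-way tables, as an application of their algorithm for intersections of two matroids. A three-way table has three families of constraints, and closely related problems are intractable. It is NP-complete to decide whether there is a three-way 0–1 table with given plane sums [7], or a three-way nonnegative table with given line sums [13].

We show that for every fixed $d$ and all one-dimensional margins, almost uniform sampling and approximate counting take time polynomial in $n$, $\log N$, and $1/\epsilon$ (Theorem 5). The proof does not use the two-way result.

Imagine a random permutation of the subjects in each cell, and remove its fixed points. The ways of putting them back can be counted by an explicit formula, and this replaces each margin constraint by a convex penalty. Variables of polylogarithmic range interact only weakly through these penalties, and we control them by a Bochner inequality. Cells of larger range need another argument. We show that summing a slowly varying analytic log-concave function over an interval of integers preserves log-concavity up to a negligible error, even when the ends of the interval carry appreciable mass. Consequently, adding a little noise to the large cells makes their distribution essentially log-concave, and continuous isoperimetry applies.

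Several ingredients are borrowed:

- Permutations within cells appear in the Burnside process for tables [10].
- Our Bochner argument follows the method of Boudou, Caputo, Dai Pra, and Posta [5]. See [8] for its recent uses.
- The continuous models for our log-concavity lemmas are due to Prékopa [21] and to Brascamp and Lieb [6].
- Writing a discrete measure as a log-concave mixture of simpler ones is the device of Bauerschmidt and Bodineau [3].
- Very large margins are treated as in [12, 18], and rough counting is amplified as in [22].

## 2. THE ALGORITHM

Implied constants depend only on $d$, and *negligible* means $n^{-\omega(1)}$. Real numbers are computed to polynomially many bits, and we suppress the resulting exponentially small errors. Slices with margin zero are deleted whenever they arise.

### 2.1. Reduction to Rough Counting

Fix a corner cell, and call a cell an *axis cell* if it differs from the corner in at most one coordinate. An array with margins $\xi$ is determined by its non-axis entries, and it is integral if these entries and $\xi$ are. Let $\operatorname{vol}(\xi)$ be the volume, in these coordinates, of the polytope $P(\xi)$ of nonnegative real arrays with margins $\xi$. It is log-concave by the Brunn–Minkowski inequality. One can estimate it, and sample from $P(\xi)$, in polynomial time [11].

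**Lemma 1.** *Suppose that all entries of the margin vectors $\xi,\xi'$ are at least $H_1$.*

*(a) If $\xi$ is integral, $m\ge0$, and $\tau=(m+dM)M/H_1\le1$, then the number of tables in $I(\xi)$ with all entries at least $m$ lies between $(1-\tau)^M\operatorname{vol}(\xi)$ and $(1+\tau)^M\operatorname{vol}(\xi)$.*

*(b) $|\log\operatorname{vol}(\xi)-\log\operatorname{vol}(\xi')|\le 2M^2\|\xi-\xi'\|_1/H_1$.*

*Proof.* Any nonnegative margins with equal totals are feasible, so some $p\in P(\xi)$ has all entries at least $H_1/M$. The dilate of $P(\xi)$ about $p$ by $1+\tau$ contains every array with margins $\xi$ and entries at least $-\tau H_1/M$. In the dilate by $1-\tau$, all entries are at least $\tau H_1/M$.

Rounding the non-axis entries moves no entry by more than $dM$. Hence the unit cubes about the tables in (a) lie in the first dilate and cover the second. For (b), translate $P(\xi')$ by the array on the axis cells with margins $\xi-\xi'$. Its entries are at most $2\|\xi-\xi'\|_1$ in absolute value, so the translate lies in the corresponding dilate of $P(\xi)$. ∎

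When $\tau M\le1$, rounding a uniform point of the larger dilate, and rejecting arrays with a negative entry, also gives an efficient sampler.

**Lemma 2.** *Suppose that for all $b$ one can estimate $|I(b)|$ within a factor $n^{O(1)}$, with probability $3/4$, in time polynomial in $n$ and $\log N$. Then one can sample from $I(b)$ within total variation distance $\epsilon$, and estimate $|I(b)|$ within $1\pm\epsilon$ with probability $3/4$, in time polynomial in $n$, $\log N$, and $1/\epsilon$.*

*Proof.* Since $X_c=\sum_{j\ge1}\mathbf 1(X_c\ge j)$, every slice $s$ satisfies
$$|I(b)|=\frac1{b_s}\sum_{c\in s}\sum_{j\ge1}|I(b-jAe_c)|.\tag{1}$$
Let $H_1=100dM^3/\epsilon$. Expand (1) recursively, using a slice of smallest positive margin, until all positive margins exceed $H_1$. The resulting tree has polynomial degree and depth $D\le dnH_1$. Give each leaf as its value an estimate, within $1\pm\epsilon/10$, of its term in the expansion; Lemma 1 provides one. The value of any other node is the sum of the values of the leaves below it.

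By hypothesis, all values can be estimated within a polynomial factor $\rho$. We take medians to make errors exponentially unlikely, and store each estimate once it is made. Following Sinclair and Jerrum [22], weight each edge by the estimated value of its lower end, using the value itself at a leaf, and run the lazy random walk. The total weight below an edge is at most $D\rho^2$ times the weight of that edge. So both the conductance and the stationary mass of the leaves are $\Omega(1/(D\rho^2))$.

We can therefore sample leaves in proportion to their values. Sample a table at the leaf and add back the arrays $je_c$ along its path. By (1), the result is almost uniform. To count, follow a most probable child at each level and multiply the estimated ratios. ∎

It remains to find the rough estimate. For bounded $n$ one can count exactly [1], so assume that $n$ is large. Set
$$\Lambda=\lceil\log^2n\rceil,\quad R=\Lambda^5,\quad \delta=\Lambda^{-7},\quad k=\Lambda^9,\quad K=\Lambda^{10},\quad\Theta=K^{60+4d},$$
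$$H_0=n^{10d},\qquad H=n^{d^2+20d},\qquad B=H^3.$$
A cell is *huge* if all of its $d$ slices have margin at least $H$.

### 2.2. Softening the Constraints

Let $w(x)=\sum_{j=0}^x(-1)^j/j!$, the probability that a random permutation of $x$ objects has no fixed point. Then $w(0)=1$, $w(1)=0$, and $1/3\le w(x)\le1/2$ for $x\ge2$. Also $|e\,w(x)-1|\le e/(x+1)!$.

Take $X$ uniform in $I(b)$. Independently for each cell, let $P_c$ be the number of fixed points of a random permutation of $X_c$ objects. Put $x=X-P$, and call $u=AP=b-Ax$ the *slack*. Its total $U(x)$ is the same in every direction.

Counting sequences of $U(x)$ cells gives $\sum_{P:AP=u}\prod_c1/P_c!=(U(x)!)^{d-1}/\prod_su_s!$. Hence
$$|I(b)|=\sum_{x\ge0:\ u\ge0}\ \prod_cw(x_c)\,\frac{(U(x)!)^{d-1}}{\prod_su_s!},\tag{2}$$
and the law of $x$ is proportional to the summand.

The algorithm guesses a few features of $x$. A *profile* consists of integers $n/4\le U\le n^{d+1}$, $1\le\lambda_i\le U$, and $0\le j_i\le n_i$, where the $j_i$ are all positive or all zero. Order the slices of each direction by decreasing margin. The first $j_i$ slices in direction $i$ are *large* and the rest are *small*. A cell is large if all of its slices are large, and small otherwise. Number the directions so that $\lambda_1$ is the least $\lambda_i$, and put
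$$t=U^{d-1},\qquad\mu_i=\prod_{i'\ne i}\frac U{\lambda_{i'}},\qquad\text{so that}\qquad\frac{\lambda_i}{\mu_i}=\frac{\lambda_1\cdots\lambda_d}t .$$

The profile is *balanced* if $\mu_1\ge\Theta$, and then all directions are called *soft*. Otherwise it is *long*, and only directions $2,\dots,d$ are soft. It is *admissible* if the following hold.

- **(P1)** $\prod\lambda_i\le Kt$.
- **(P2)** Each small slice in direction $i$ has $b_s\le K^2\lambda_i$, and the margins of the small slices in each direction total at most $5KU$.
- **(P3)** If there are large slices, then $\prod\lambda_i\ge t/K^d$ and $j_i\lambda_i\le2U$ for soft $i$. If in addition the profile is balanced, then $|\prod\lambda_i/t-1|\le\delta$.
- **(P4)** Every huge cell is large.

For an admissible profile, it follows that
$$\begin{aligned}&\lambda_i\ge\Theta/K^d\ \text{ for all } i&&\text{if it is balanced and has large slices},\\&\lambda_1\le K\Theta,\quad\lambda_i\ge U/\Theta\ \text{ for } i\ge2&&\text{if it is long}.\end{aligned}\tag{3}$$

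We say that $x$ *fits* the profile if:

- $U(x)=U$;
- $x_c\le K$ on small cells and $x_c\ge H_0$ on huge cells;
- $(1-\delta)\lambda_i\le u_s\le\lambda_i$ on the large slices of each soft direction $i$;
- every slice $s$ in direction 1 satisfies
$$D_s:=u_s+\sum_{c\in s\text{ small}}x_c\le K^2\lambda_1.\tag{4}$$

**Lemma 3.** *With probability $1-o(1)$, the array $x$ fits an admissible profile.*

*Proof.* Each nonzero cell of $X$ has $P_c\ge1$ with probability at least $1/2$, independently. There are at least $n$ nonzero cells, and $\mathrm E\,U(x)\le M$. By the inequalities of Hoeffding and Markov, we may assume that $U(x)\le n^{d+1}$, that $X$ has at most $4U(x)$ nonzero cells, and that each slice $s$ has at most $4u_s+\Lambda$ nonzero cells.

Next let $s,s'$ be distinct parallel slices. Except with negligible probability,
$$u_s-k\le e^{\Lambda/k}(u_{s'}+k)\quad\text{whenever } b_s\le b_{s'}\text{ or } s'\text{ has a cell with }x_c>K.\tag{5}$$
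To see this in the second case, move $k$ units of $x$ from $c$ to the corresponding cell of $s$. For fixed $s$ and $c$ this map is injective. If the inequality fails, it multiplies the summand in (2) by at least $e^\Lambda/9$.

In the first case, keep $x$ and move $k$ units of margin from $s$ to $s'$, obtaining $b'$. The failure probability is then at most $e^{-\Lambda}|I(b')|/|I(b)|$. Moreover $|I(b')|\le|I(b)|$. Indeed, given the other slices and the cellwise sums of $s$ and $s'$, the splittings are counted by the coefficient of $z^{b_s}$ in a product of polynomials $1+z+\dots+z^m$. This product is symmetric and unimodal, of degree $b_s+b_{s'}$.

In the same way, adding $k$ to $x_c$ or subtracting $k$ from it shows that, except with negligible probability, every cell satisfies
$$\prod_{s\ni c}(u_s-k)^+\le e^{\Lambda/k}U(x)^{d-1},\qquad\prod_{s\ni c}(u_s+k)\ge e^{-\Lambda/k}U(x)^{d-1}\ \text{ if }x_c>K.\tag{6}$$

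Now suppose that $c$ is huge and $X_c\le2H_0$. For each $i$, the slice through $c$ in direction $i$ contains a cell $c_i\neq c$ with entry at least $H/M$. Rearrange the coordinates of $c_1,\dots,c_d$ to form $c$ and $d-1$ other cells. For any integer $1\le j\le H/(dM)$, we may subtract $j$ from each old cell and add $j$ to each new one. The result, together with the $c_i$ and the old value of $X_c$, determines $X$ and $j$. So this event has probability $O(M^{d+1}H_0/H)=o(1/M)$. We may therefore assume that $x_c\ge2H_0-U(x)\ge H_0$ on every huge cell.

Take $U=U(x)$, let $\lambda_i$ be the greatest slack in direction $i$, and let $j_i$ be the position of the last slice containing an entry $x_c>K$, or zero if there is none. The bounds on nonzero cells give $U\ge n/4$, (P2), and (4). Condition (P4) is clear.

If $\lambda_1\le2k$, then (P1) is trivial. Otherwise it follows from (6) at the cell where the greatest slacks meet. If there are large slices, the second part of (6) gives $\prod\lambda_i\ge t/K^d$. Then (3) holds, so $\lambda_i\ge K^{60}$ in soft directions. Since $\Lambda/k=o(\delta)$, two applications of (5) give $u_s\ge(1-\delta)\lambda_i$ on large soft slices, and hence $j_i\lambda_i\le2U$. In the balanced case, (6) gives $|\prod\lambda_i/t-1|\le\delta$. ∎

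### 2.3. The Weights

Fix an admissible profile. We now modify (2), without much changing the terms that fit the profile.

Put $z_1=\mu_1$ and $z_i=\lambda_i$ for $i\ge2$, so that $\prod z_i=t$. For a slice in direction $i$, let
$$V(u)=\log\Gamma(u+1)-u\log z_i,$$
with $V=\infty$ at negative integers. We use $V_s=V$, except on large soft slices. For those, write $\lambda=\lambda_i$, $\ell=\delta\lambda/\Lambda$, and $S(u)=\ell\log(1+e^{u/\ell})$, and set
$$g(u)=u-S(u-\lambda-6\delta\lambda)+S(\lambda-6\delta\lambda-u),$$
$$V_s(u)=V(\lambda)+\int_\lambda^uV'(g(y))\,dy+\delta S(u-\lambda-2\delta\lambda)+\delta S(\lambda-2\delta\lambda-u).$$
Thus $g$ is a smooth truncation of $u$ to the interval $\lambda\pm6\delta\lambda$. For $|u-\lambda|\le5\delta\lambda$, up to negligible errors, $V_s-V$ is at least $\delta(|u-\lambda|-2\delta\lambda)^+$, and it is zero when $|u-\lambda|\le\delta\lambda$.

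The function $g'$ is the convolution of the indicator of an interval with the logistic density $S''$. Since $|S'''|\le S''/\ell$, we have $0<g'<1$ and $|g''|\le g'/\ell$. Also $|S'|\le1$ on the strip $|\operatorname{Im}u|\le\ell$, so $|g-\lambda|\le7\delta\lambda$ there. It follows that
$$0\le V_s''\le\frac K\lambda,\quad|V_s'''|\le\frac K\lambda V_s''\quad\text{on }\mathbf R;\qquad V_s'=O(\delta)\quad\text{on }|\operatorname{Im}u|\le\ell,\tag{7}$$
and that $V_s$ is holomorphic on this strip.

If there are no huge cells, then $N<nH$, and we put $b^\circ=b$ and $\Psi=1$. Otherwise the huge cells form a box, and we record only the margins $\xi$ of $x$ on this box. Choose a corner of the box. Let $\xi^*$ agree with $b$ on the slices of the box not through the corner, and have total $N$ in each direction. Discard the non-axis cells of the box, say $m$ in number, and use its axis cells as coordinates for $\xi$:
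$$\xi=\xi^*+\sum_{c\text{ axis}}(x_c-H^2)Ae_c,\qquad b^\circ=b-\xi^*+H^2\sum_{c\text{ axis}}Ae_c .$$
The slack is again $u=b^\circ-Ax$, and $0\le b_s^\circ\le B/2$.

Let $\mathbf 1$ be the all-ones array on the box, and let $\tau(\xi)=\max_s(H_0-\xi_s)^+$, the maximum being over slices of the box. With vol referring to the box, define
$$\Psi=e^{-m}\max_{\tau\ge\tau(\xi)}\operatorname{vol}(\xi+\tau A\mathbf 1)\,e^{-\tau/n^{4d}}.$$
This is log-concave in $\xi$. By Lemma 1(b), the maximum is attained at $\tau(\xi)$, and $\log\Psi$ is $O(n^{-4d})$-Lipschitz in each $x_c$.

A *state* assigns to each remaining cell an integer, in $[0,K]$ if the cell is small and in $[0,B]$ if it is large. In the long case we also impose (4). The weight of a state is $\omega(x)\Psi(x)$, where
$$\omega(x)=\Big(\frac{U!}{U^U}\Big)^{d-1}\prod_cw(x_c)\prod_se^{-V_s(u_s)}.\tag{8}$$
States of weight zero are discarded. Write $Z(\mathcal S)$ for the weight of a set of states, and $Z$ for the total weight.

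Let $\mathcal O$ be the set of states with $|u_s-\lambda_i|\le5\delta\lambda_i$ on all large soft slices and $\xi_s\ge H_0/4$ on all slices of the box. Define $\mathcal I\subset\mathcal O$ in the same way, with $4\delta\lambda_i$ and $H_0/2$.

**Lemma 4.** *For every admissible profile, $Z(\mathcal O)=O(|I(b)|)$ and $Z(\mathcal O\setminus\mathcal I)/|I(b)|$ is negligible. For some admissible profile, $Z(\mathcal I)\ge n^{-O(1)}|I(b)|$.*

*Proof.* We have $\prod_sz_{i(s)}^{u_s}=t^{U(x)}$, where $i(s)$ is the direction of $s$. Also $U!\,U^{j-U}\le j!$ for all $j\ge0$, with equality at $j=U$. So, with $V$ in place of $V_s$, the slack factor in (8) is at most the one in (2), and the two agree when $U(x)=U$.

Suppose that there is a box. On $\mathcal O$ the slacks are nonnegative and at most $K^2n^{d+1}$, so cells outside the box are less than $H$. Hence $\|\xi-\xi^*\|_1=o(H^2)$, and the axis variables lie in $[H^2/2,2H^2]$. By Lemma 1(a), the arrays on the box with margins $\xi$ and entries at least $\Lambda$ have total $w$-weight
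$$(1+o(1))\,e^{-m}\operatorname{vol}(\xi)\prod_{c\text{ axis}}w(x_c).$$
By Lemma 1(b), $\Psi\le e^{-m}\operatorname{vol}(\xi)e^{-\tau(\xi)/(2n^{4d})}$ on $\mathcal O$, with equality if $\tau(\xi)=0$.

Thus, with or without a box, each state of $\mathcal O$ weighs at most a constant times the sum of the corresponding terms of (2). On $\mathcal O\setminus\mathcal I$ there is a further factor $e^{-\delta^2\lambda_i}$ or $e^{-H_0/(4n^{4d})}$, which is negligible.

There are only polynomially many profiles. By Lemma 3, the terms fitting some one admissible profile make up an $n^{-O(1)}$ fraction of (2). These terms correspond to states of $\mathcal I$, and the same comparison shows that those states have at least a constant fraction of their weight. ∎

### 2.4. The Markov Chain

We allow any set of cells to be *pinned* at values taken from a state. Put $\sigma=K$ in the balanced case and $\sigma=\Theta^4$ in the long case, and let $L=\sigma^4$.

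In the balanced case, the *sites* are the unpinned cells, and the *free* cells are the unpinned large cells.

In the long case, the sites are the slices in direction 1. For such a slice $s$, let $r_s$ be $b_s^\circ$ minus the values of its pinned large cells. Call $s$ *wide* if $r_s\ge\sigma^3$. The free cells are the unpinned large cells of wide slices. By (3) and (P3), a site has at most $2^d\Theta\le\sqrt\sigma$ large cells, and $D_s\le\sqrt\sigma$.

Define
$$W(z)=\sigma\Lambda^{-6}\log\cosh(z/\sigma),\qquad\kappa=e^{-W}.$$
For a real vector $y$ indexed by the free cells, let $\pi_y$ be the distribution on states proportional to
$$\omega(x)\prod_{c\text{ free}}\kappa(x_c-y_c)\,\mathbf 1(|x_c-y_c|\le\sigma^2).\tag{9}$$
Let $\mathcal Y$ be the convex set on which $-2\sigma\le y_c\le B+2\sigma$ and, in the long case, $|\sum_{c\in s\text{ free}}y_c-r_s|\le3\sigma^{3/2}$ for each wide $s$. For every state, $\mathcal Y$ contains all $y$ within $2\sigma$ of $x$ in each free coordinate.

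The chain stays put with probability $1/2$. Otherwise it does the following.

1. Add independent noise to the free cells, with density proportional to $\kappa$ on $[-\sigma^2,\sigma^2]$, obtaining $y$. Stay put if $y\notin\mathcal Y$.
2. Choose a random site and redraw it from its conditional law under $\pi_y$, obtaining $x'$.
3. Move to $x'$ with probability $\min(1,\Psi(x')/\Psi(x))$.

The chain is reversible with respect to $\omega\Psi$. In step 3, and in the algorithm below, we use stored estimates of $\Psi$ that are correct within a factor 2. This changes all weights and flows by bounded factors only.

**Algorithm A.** For each admissible profile, use the chain to estimate $Z$ within a factor 2 and $Z(\mathcal O)/Z$ within $0.1$. Discard the profile if the second estimate is below $1/2$. Output the largest remaining estimate of $Z$.

## 3. MAIN THEOREM

**Theorem 5.** *Fix $d\ge2$. Given any one-dimensional margins $b$ and $\epsilon\in(0,1)$, one can sample from $I(b)$ within total variation distance $\epsilon$ of uniform, and estimate $|I(b)|$ within a factor $1\pm\epsilon$ with probability at least $3/4$, in time polynomial in $n$, $\log N$, and $1/\epsilon$.*

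*Proof.* By Lemma 2, it is enough to show that Algorithm A can be run in polynomial time and is accurate within a polynomial factor. The main task is to show that the chain has conductance $n^{-O(1)}$, for every admissible profile and every pinning.

The plan is as follows. Lemma 6 shows that single-site updates mix rapidly for each $\pi_y$. It also shows that summing out the small variables leaves a log-concave function. Lemma 7 lets us sum out the free cells as well, so the law of $y$ is essentially log-concave. Isoperimetry then gives the conductance bound.

### 3.1. Weakly Interacting Sites

A *site system* has finitely many sites $a$. Each has finitely many states, and each state has a positive weight and an integer *load* $v_a$, indexed by slices, with $\|v_a\|_1\le L$. The weight of a configuration is the product of the weights of its states times $\exp(-\sum_sV_s(u_s))$, where $u=u^\circ-\sum_av_a$. There are two kinds of slices.

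- A *large* slice has a constant $h_s\le L^{-3}$ such that $0\le V_s''\le h_s$ and $|V_s'''|\le h_sV_s''$ on $\mathbf R$.
- A *small* slice has $V_s(u)=\log u!-u\log z$ for some $z>0$, an integer $u_s^\circ$, and only nonnegative loads. In a given configuration, put $h_s=3/u_s$ if $u_s\ge L^4$. Then the same derivative bounds hold within $4L$ of $u_s$. Otherwise call the slice *stiff* and put $h_s=1$.

We assume that every site has a state with no load on small slices. Then single-site updates connect all configurations of positive weight. *Deleting* a site means replacing its load by zero. Write $\mathrm E_a$, $\operatorname{Var}_a$, and $\operatorname{Cov}_a$ for moments over site $a$ given the other sites. Put $\mathcal E(f,g)=\mathrm E\sum_a\operatorname{Cov}_a(f,g)$ and $\mathcal E(f)=\mathcal E(f,f)$.

**Lemma 6.** *Let $L$ be sufficiently large. Suppose that for each configuration of positive weight there are numbers $\alpha_{as}$ with*
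$$\sum_s\alpha_{as}\le L\ \text{ for all }a,\qquad h_s^2\sum_a\alpha_{as}\le L^{-6}\ \text{ for all }s,\tag{10}$$
*such that $\Pr(v_{as}\ne0)\le\alpha_{as}$ under the conditional law of $a$ given the other sites, even if one of them is deleted.*

*(a) For all $f$, $\operatorname{Var}f\le2\mathcal E(f)$.*

*(b) Suppose that the weights of some sites $a$ include a factor $e^{-W(\zeta_a-D_a)}$. Here $D_a\in[0,r]$ is a function of the state of $a$, $0\le W''\le c_0/r^2$ for a small absolute constant $c_0$, and $|W'''|\le W''/r$. Suppose that the hypotheses hold for all real values of the $\zeta_a$ and of the $u_s^\circ$ with $s$ large. Then the total weight is log-concave in these parameters.*

*Proof.* Let $\mathcal D_af=f-\mathrm E_af$ and $\mathcal L=\sum_a\mathcal D_a$. Write $\nabla_af$ for the change in $f$ when $a$ is redrawn. At a given configuration, define
$$\langle v,v'\rangle=\sum_{s\text{ not stiff}}V_s''(u_s)v_sv_s',\qquad G=\sum_a\operatorname{Cov}_a(v_a,f).$$
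We claim that
$$\mathrm E(\mathcal Lf)^2\ge\tfrac12\mathcal E(f)+\mathrm E\langle G,G\rangle.\tag{11}$$
This gives (a), because it forces every nonzero eigenvalue of $\mathcal L$ to be at least $1/2$.

Fix $a\ne b$ and condition on the other sites. Let $\pi$ be the joint law of the two sites, with marginals $\pi_a$ and $\pi_b$, and put $\rho=\pi/(\pi_a\pi_b)$. Draw $(p,q)$ from $\pi$. Then independently draw $p'$ given $q$, and $q'$ given $p$. The probability of $(p,q,p',q')$, multiplied by $\rho(p',q')$, is
$$\frac{\pi(p,q)\,\pi(p',q)\,\pi(p,q')\,\pi(p',q')}{\pi_a(p)\,\pi_a(p')\,\pi_b(q)\,\pi_b(q')}.$$
This is symmetric under $p\leftrightarrow p'$ and under $q\leftrightarrow q'$. The sum of $\nabla_af\,\nabla_bf$ over the four corners of the rectangle is the square of the mixed second difference of $f$. Therefore
$$\mathrm E[\mathcal D_af\,\mathcal D_bf]\ge\mathrm E\big[(1-\rho(p',q'))\,\nabla_af\,\nabla_bf\big].\tag{12}$$

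We next estimate $\rho$ at a fixed configuration. Let $v,v'$ be the loads of $p',q'$, and let $\chi_v$ be the indicator of the support of $v$. Put $[\beta,\beta']=\sum_sh_s^2\beta_s\beta_s'$.

Let $\pi_a^0$ be the conditional law of $a$ with $b$ deleted, and define $\pi_b^0$ likewise. Then $\pi$ is proportional to $\pi_a^0\pi_b^0(1-J)$, where $-\log(1-J)$ is a sum of mixed second differences of the $V_s$. A slice contributes only if $v_sv_s'\ne0$. Its contribution lies in $[0,\infty]$ if it is stiff, and equals $V_s''(u_s)v_sv_s'+O(Lh_s^2|v_sv_s'|)$ otherwise. Hence $|J|\le1$, and
$$J=\langle v,v'\rangle+O(L^4[\chi_v,\chi_{v'}]),\qquad J^2+\langle v,v'\rangle^2=O(L^4[\chi_v,\chi_{v'}]).$$

Let $J_a$, $J_b$, and $\bar J$ be the averages of $J$ under $\pi_b^0$, under $\pi_a^0$, and under both. By (10), each is $O(L^{-1/2})$. Put $Y=[\chi_v+\alpha_a,\chi_{v'}+\alpha_b]$. The squares of $J,J_a,J_b,\bar J$ are all $O(L^4Y)$, so
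$$1-\rho=1-\frac{(1-J)(1-\bar J)}{(1-J_a)(1-J_b)}=\langle v-m_a^0,v'-m_b^0\rangle+O(L^4Y),$$
where $m_a^0$ is the mean load under $\pi_a^0$.

Let $v_b$ be the current load of $b$, and put $T_{ab}=[\alpha_a,\chi_{v_b}]$. The actual conditional law of $a$ has density $(1-J)/(1-J_b)$ with respect to $\pi_a^0$, evaluated at the current state of $b$. The variance of this density is $O(L^4T_{ab})$. So, by Cauchy–Schwarz, we may pass to the actual conditional means $m_a$ and $m_b$:
$$1-\rho=\langle v-m_a,v'-m_b\rangle+O\big(L^4(Y+\sqrt{YT_{ab}}+\sqrt{YT_{ba}})\big).$$
The error term, multiplied by $|\nabla_af\,\nabla_bf|$, is
$$O(L^4)\big((Y+T_{ba})(\nabla_af)^2+(Y+T_{ab})(\nabla_bf)^2\big).$$
By (10), both $\sum_b\mathrm E_bY$ and $\sum_bT_{ba}$ are $O(L^{-5})$, and likewise with $a$ and $b$ exchanged. Since $\sum_a\mathrm E(\nabla_af)^2=2\mathcal E(f)$, the errors in (12) total $O(\mathcal E(f)/L)$.

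The main terms sum to $\mathrm E\langle G,G\rangle$ minus the terms with $a=b$. Those total $O(\mathcal E(f)/L)$, because $\langle v,v\rangle\le1/L$ for every load. Adding $\sum_a\mathrm E(\mathcal D_af)^2=\mathcal E(f)$ proves (11).

For (b), take a direction $\theta$ in parameter space and put $\psi=\sum_s\theta_sV_s'+\sum_a\theta_aW'$. We must show that
$$\operatorname{Var}\psi\le\mathrm E\Big[\sum_s\theta_s^2V_s''+\sum_a\theta_a^2W''\Big].\tag{13}$$
Solve $\mathcal Lf=\psi-\mathrm E\psi$. Then $\operatorname{Var}\psi=2\mathcal E(f,\psi)-\mathrm E(\mathcal Lf)^2$.

Fix the current configuration, and regard $\psi$ as a function of a new state of $a$ with load $v$. It equals a constant, plus $-\langle\theta,v\rangle$, plus a remainder $\eta_a$. The remainder consists of $\theta_aW'$ and terms of size $O(L|\theta_sv_s|h_sV_s'')$. By (10),
$$\sum_a\operatorname{Var}_a\eta_a\le O(L^{-2})\sum_s\theta_s^2(V_s'')^2+O(c_0)\sum_a\theta_a^2W''.$$
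Cauchy–Schwarz gives $G_s^2\le(\sum_a\alpha_{as})\sum_a\mathrm E_a[(f-\mathrm E_af)^2v_s^2]$. Hence $\sum_sh_s^2G_s^2\le\frac14\sum_a\operatorname{Var}_af$. We use half of the term $\frac12\mathcal E(f)$ in (11) for this bound, and the other half to absorb the remainders. With sums over large $s$, this gives
$$\operatorname{Var}\psi\le\mathrm E\Big[\sum_s\big(-2\theta_sV_s''G_s-(V_s''+(V_s'')^2)G_s^2\big)+4\sum_a\operatorname{Var}_a\eta_a\Big].$$
The $s$th term is at most $\theta_s^2V_s''/(1+V_s'')\le\theta_s^2(V_s''-\frac12(V_s'')^2)$. This proves (13). ∎

We apply the lemma to two systems, in both of which the slices are those of the soft directions. In the long case, the factor for a slice in direction 1 and the constraint (4) are part of the weight of the corresponding site.

*System I* is $\pi_y$, with the load of a free cell measured from $\lfloor y_c\rfloor$. Pinned cells are absorbed in $u^\circ$.

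*System II* is obtained from (9) by dropping the indicators and freezing free cells at arbitrary real values, omitting the factors that depend only on frozen cells. In the balanced case we freeze all free cells. In the long case we first choose a free cell $c_s$ in each wide slice. We replace its weight $w$ by the constant $1/e$ on the whole real line, and eliminate it through
$$x_{c_s}=r_s-D_s-\sum_{c\in s\text{ free},\,c\ne c_s}x_c.\tag{14}$$
We then freeze the other free cells. The site $s$ now consists of $u_s$ and the small cells, and its load includes $-D_sAe_{c_s}$. Its factor $\kappa(x_{c_s}-y_{c_s})$ has the form allowed in Lemma 6(b), with $r=\sqrt\sigma$.

In both systems the loads have norm at most $L$. By (3) and (7), we may take $h_s=K/\lambda_i$ on large slices. It remains to check (10). Set
$$m_s=\begin{cases}\min(b_s,u_s+2L)&\text{on small soft slices},\\2\lambda_i&\text{on large soft slices},\\K^2\lambda_1&\text{in direction 1, in the long case},\end{cases}\qquad q_c=\frac1t\prod_{s\ni c}m_s .$$
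In a soft direction $i$ we have $h_sm_s\le2L^4$, and (P2) and (P3) give $\sum_sm_s^2\le K^4\lambda_iU$.

Changing a small cell from a value $j\ge2$ to zero returns $j$ units to each of its slacks and leaves every $D_s$ unchanged. This multiplies the weight by at least $q_c^{-j}$, even if another site is deleted. Hence
$$\Pr(x_c\ne0)\le\min\Big(1,\sum_{j\ge2}q_c^j\Big)\le4q_c^2.$$

In the balanced case, take $\alpha_{cs}=\min(1,4q_c^2)$ for $s\ni c$, and zero otherwise. This is also valid for large cells, which have $q_c\ge1$. The first part of (10) is clear. For $s$ in direction $i$,
$$h_s^2\sum_c\alpha_{cs}\le\frac{16L^8}{t^2}\prod_{i'\ne i}K^4\lambda_{i'}U=\frac{16L^8K^{4(d-1)}}{\mu_i}\le L^{-6},$$
since $\mu_i\ge\Theta=L^{15}K^{4d}$.

In the long case, take $\alpha_{as}=1$ for large $s$, and $\alpha_{as}=4\sum_{c\in a\cap s}q_c^2$ for small $s$. Then
$$\sum_s\alpha_{as}\le2d\Theta+4dK^{4d}\lambda_1^2/\mu_1\le L.$$
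Using (3) and $\lambda_i\le U$, we also get $h_s^2\alpha_{as}\le\Lambda^{O(1)}/U^2$ for both kinds of slice. There are at most $n\le4U$ sites, so (10) holds.

These bounds also show how to carry out step 2 of the chain in the long case. Let $u^0$ be the slack with the chosen site deleted. For soft $s$, replace $V_s$ by the affine function agreeing with it at $u_s^0$ and $u_s^0-1$; if $V_s(u_s^0-1)=\infty$, forbid any load on $s$. By convexity this can only increase the weights. The new weights factor over the cells and the slack of the site, subject to two constraints on sums, so we can sample from them by dynamic programming.

The bounds $\alpha_{as}$ hold for this proposal too. So it loads a stiff slice with probability at most $dn\Lambda^{O(1)}/U^2=o(1)$. When it loads none, the ratio of the true weight to the proposed weight is $1-O(1/L)$. Rejection sampling therefore implements step 2 in polynomial time.

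### 3.2. A Discrete Prékopa Lemma

Prékopa's theorem says that integrating out a variable preserves log-concavity. We need a version for sums. The sum may differ appreciably from the integral at the ends of the interval. The point is that the effect of this difference on the second derivative is dominated by the slack in Prékopa's inequality.

**Lemma 7.** *Let $f(x,\tau)$ be positive for real arguments near $[0,B]\times\{0\}$, and let the Hessian of $\log f$ be negative semidefinite on this segment. Suppose that $f$ extends holomorphically, with*
$$\Big|\frac{f(x+z,\tau)}{f(x,0)}-1\Big|\le\frac12\qquad\text{for }x\in[0,B]\text{ and complex }z,\tau\text{ with }|z|+|\tau|\le10R.$$
*Then $F(\tau)=\sum_{x=0}^Bw(x)f(x,\tau)$ satisfies $(\log F)''(0)\le\varepsilon$, where $\varepsilon$ is negligible and does not depend on $f$.*

*Proof.* All functions below are evaluated at $\tau=0$, and primes on them denote derivatives in $x$. Multiplying $f$ by $e^{-c\tau}$ for a suitable $c=O(1/R)$ does not affect $(\log F)''$. So we may assume that $\int_0^Bf_\tau\,dx=0$.

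Define $T$ by $(Tf)'=-f_\tau$ and $T(0)=0$. Then $T(B)=0$ as well. With $\varphi=\log f$, put
$$Q=-(\varphi_{\tau\tau}+2T\varphi_{x\tau}+T^2\varphi_{xx}),$$
which is nonnegative on $[0,B]$. Substituting $\varphi_\tau=-T'-T\varphi_x$ gives the identity
$$f_{\tau\tau}=(T^2f)''-f\cdot(Q+T'^2).\tag{15}$$
Since $T$ vanishes at both ends,
$$\int_0^Bf_{\tau\tau}\,dx=-E,\qquad\text{where }E=\int_0^Bf\cdot(Q+T'^2)\,dx\ge0.$$

We compare the sum with this integral. For holomorphic $g$, the Abel–Plana formula on a rectangle extending $\Lambda$ above and below $[0,B]$ gives
$$\Big|\sum_{x=0}^Bg(x)-\int_0^Bg\Big|=O\Big(\max_{|z|\le\Lambda+1}\big(|g(z)|+|g(B+z)|\big)+e^{-2\pi\Lambda}\sum_\pm\int_0^B|g(x\pm\mathrm i\Lambda)|\,dx\Big).$$
Apply this to $g=f_{\tau\tau}$, which is $O(f(x))$ within distance $R$ of any $x\in[0,B]$. Using also $|e\,w(x)-1|\le e/(x+1)!$, we obtain
$$e\,F_{\tau\tau}\le-E+O\Big(\max_{|z|\le\Lambda+1}\big(|f_{\tau\tau}(z)|+|f_{\tau\tau}(B+z)|\big)\Big)+O(e^{-\Lambda})\int_0^Bf.\tag{16}$$

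To bound the middle term, let $g$ be holomorphic and $O(1)$ on $|z|\le4R$, and nonnegative on $[0,R]$. Its Taylor polynomial $p$ of degree $\Lambda$ is within $O(4^{-\Lambda})$ of $g$ on $|z|\le R$. We use two classical inequalities for polynomials of degree $\Lambda$ (see [4]). Nikolskii's inequality and the Bernstein–Walsh inequality give, respectively,
$$\max_{[0,R]}|p|=O\Big(\frac{\Lambda^2}R\Big)\int_0^R|p|,\qquad|p(z)|\le\big(1+O(\sqrt{|z|/R})\big)^\Lambda\max_{[0,R]}|p|\quad(|z|\le R).$$
As $R=\Lambda^5$, it follows that
$$\max_{|z|\le2\Lambda}|g|=O\Big(\frac{\Lambda^2}R\int_0^Rg+e^{-\Lambda}\Big).$$

By Cauchy's estimates, this applies to $g=Q$ and to $g=T'^2$. Since $T(0)=0$, on the disc $|z|\le2\Lambda$ we have $\max|T|^2\le4\Lambda^2\max|T'|^2$. Now (15) and another use of Cauchy's estimates give
$$\max_{|z|\le\Lambda+1}|f_{\tau\tau}(z)|=O\Big(\frac{\Lambda^4}RE+\Lambda^2e^{-\Lambda}f(0)\Big).$$
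The same argument applies at $B$. Since $\Lambda^4/R=o(1)$, the term $-E$ in (16) absorbs both multiples of $E$. What remains is a negligible multiple of $\int_0^Bf$, and this integral is $O(F)$. Finally, $(\log F)_{\tau\tau}\le F_{\tau\tau}/F$. ∎

### 3.3. Conductance

Let $F(y)$ be the sum of (9) over all states, and let $\tilde F(y)$ be the same sum without the indicators.

We first show that the indicators hardly matter. Let $y$ be within distance 1 of $\mathcal Y$, and suppose that $|x_c-y_c|\ge\sigma^2/2$ for some free $c$. In the balanced case, move $x_c$ by $\sigma$ toward $y_c$. In the long case, the definition of $\mathcal Y$ implies that another free cell of the same site deviates by at least $10\sigma$ in the opposite sense, and we move both cells by $\sigma$ toward $y$.

The result is a state. We have $|W'(z)|\ge\frac34\Lambda^{-6}$ for $|z|\ge\sigma$, while $V_s'=O(\Lambda^{-7})$ on large soft slices. So the move multiplies the weight by at least $e^\Lambda$. It follows that such deviations carry a negligible fraction of $\tilde F(y)$.

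In particular, $F/\tilde F$ is within a negligible amount of 1. Since $|W'|\le\Lambda^{-6}$, it also follows that $\pi_y$ and $\pi_{y'}$ are within total variation distance $o(1)$ whenever $y,y'\in\mathcal Y$ and $|y-y'|\le1/M$.

**Claim.** *On $\mathcal Y$, the function $F$ is within a constant factor of a log-concave function.*

Fix $y^0\in\mathcal Y$. In the long case, choose $c_s$ to be a free cell of the wide slice $s$ at which $y^0$ is greatest. Then $2\sigma^2\le y^0_{c_s}\le B-2\sigma^2$. Let $F^*(y)$ be obtained from $\tilde F(y)$ by giving these cells weight $1/e$ on all integers. In the balanced case, let $F^*=\tilde F$. The deviation bound above holds for $F^*$ too. Hence $\log F^*-\log\tilde F$ is negligible on the unit ball about $y^0$.

Let $f(x,y)$ be the total weight of System II, multiplied by the factors $\kappa(x_c-y_c)$ of the frozen cells. Here $x$ denotes the vector of frozen values. The parameters in Lemma 6(b) are affine functions of $(x,y)$, so $f$ is log-concave. Moreover, $F^*$ is obtained from $f$ by summing each $x_c$ over $0,\dots,B$ with weight $w(x_c)$.

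The function $f$ is a sum of positive terms. By (7) and the formula for $W$, the logarithm of each term is holomorphic within $\ell_1$-distance $10R$ of the real points, with partial derivatives $O(\Lambda^{-6})$. Therefore
$$|f(p+z)/f(p)-1|=O(1/\Lambda)\qquad\text{for real }p\text{ and complex }z\text{ with }\|z\|_1\le10R.\tag{17}$$
This bound is preserved when a variable is summed out with nonnegative weights.

Work on the box where $x_c\in[0,B]$ and $y_c\in[-B,2B]$. Sum out one $x_c$, and apply Lemma 7 in each direction of unit $\ell_1$-norm in the remaining variables. The Hessian of the logarithm of the sum is at most $2M\varepsilon$ times the identity. Multiplying by $\exp(-M\varepsilon|p|^2)$ therefore restores log-concavity exactly.

The box has polynomial size, so this factor changes the logarithm of the function, and the bound (17), by negligible amounts. Repeat for each frozen cell. After at most $M$ steps, we find that $\log F^*$ is within a negligible amount of a concave function.

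Thus $\log\tilde F$ is within a negligible amount of a concave function on each unit ball centered in $\mathcal Y$. It is also $\sqrt M$-Lipschitz. Convolve it with a smooth bump of radius $1/M$ whose second derivatives have polynomially bounded integrals. This changes it by at most 1, and the Hessian of the result has a negligible upper bound throughout $\mathcal Y$. Since $\mathcal Y$ lies in a ball of polynomial radius about the origin, subtracting a negligible multiple of $|y|^2$ proves the claim.

Let $\Psi(y)$ be the value of $\Psi$ with the free cells set to $y$ and all other unpinned axis cells set to zero. Those other cells are at most $\sigma^3$. So the Lipschitz bound on $\log\Psi$ shows that $\Psi(x)$ is within a constant factor of $\Psi(y)$ on the support of $\pi_y$. By the claim, the measure $\nu$ on $\mathcal Y$ with density $F(y)\Psi(y)$, divided by the normalizing constant of the noise, is within a constant factor of a log-concave measure.

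Let $\mathcal S$ be a set of states and put $p(y)=\pi_y(\mathcal S)$. From any state, step 1 gives $y\in\mathcal Y$ with probability at least $1/2$. So, up to constant factors,
$$Z(\mathcal S)\asymp\int p\,d\nu,\qquad Z(\mathcal S^c)\asymp\int(1-p)\,d\nu .$$
Step 3 accepts with probability $\Omega(1)$. By Lemma 6(a) for System I, the weight flowing from $\mathcal S$ to $\mathcal S^c$ in one step is therefore $\Omega(1/M)\int p(1-p)\,d\nu$.

We now use the isoperimetric inequality of Lovász and Simonovits [16]. Suppose that a convex set of diameter $D$ carries a log-concave measure and is partitioned into three measurable parts, the first two at distance $r$ from each other. Then the third has measure at least $2r/D$ times the smaller of the measures of the first two.

The sets $\{p\le1/3\}$ and $\{p\ge2/3\}$ are at distance at least $1/M$. Hence
$$\min\big(\nu\{p\le\tfrac13\},\,\nu\{p\ge\tfrac23\}\big)\le n^{O(1)}\int p(1-p)\,d\nu .$$
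Also $\int p\,d\nu\le\nu\{p\ge\frac23\}+3\int p(1-p)\,d\nu$, and similarly for $1-p$. Together these show that the conductance is $n^{-O(1)}$. If there are no free cells, this follows directly from Lemma 6(a).

We can now finish the proof. The ratio of the weights of any two states is at most $\exp(n^{O(1)})$, so the chain mixes in polynomial time from any state [22]. For a starting state, take $x=0$ in the balanced case. In the long case, put the whole of $b_s^\circ$ in one large cell of each large slice $s$ in direction 1, and zero elsewhere.

Each cell has polynomially many values. We can therefore estimate $Z$ by repeatedly pinning a cell at a frequent value and estimating the probability of that value, as in [14]. The ratio $Z(\mathcal O)/Z$ is estimated by sampling. Thus Algorithm A runs in polynomial time, and with high probability all of its estimates are as accurate as required.

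Every profile that is kept has $Z=O(Z(\mathcal O))$, which is $O(|I(b)|)$ by Lemma 4. Conversely, consider the profile with $Z(\mathcal I)\ge n^{-O(1)}|I(b)|$. A step of the chain changes each $u_s$ on a soft slice, and each $\xi_s$, by $O(L)$. So every step from $\mathcal I$ lands in $\mathcal O$, and the flow out of $\mathcal I$ is at most $Z(\mathcal O\setminus\mathcal I)$. The conductance bound gives
$$\min\big(Z(\mathcal I),Z(\mathcal I^c)\big)\le n^{O(1)}Z(\mathcal O\setminus\mathcal I),$$
and the right side is a negligible multiple of $|I(b)|$. Hence $Z(\mathcal I^c)/Z(\mathcal I)$ is negligible, and this profile is kept.

The output of Algorithm A therefore lies between $n^{-O(1)}|I(b)|$ and $O(|I(b)|)$. Lemma 2 completes the proof. ∎

The degree of the polynomial in Theorem 5 depends on $d$ and is very large, so the algorithm is not a practical one. As in [18], the running time is polynomial in $1/\epsilon$ rather than in $\log(1/\epsilon)$. We do not obtain exact sampling, and we do not show that the usual walk on $I(b)$ by local switches mixes rapidly.
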